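# Multi-Channel Factor Analysis: Worst-Case Rates at Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stanton et al. [1] gave conditions for generic identifiability of multi-channel factor analysis (MFA). They also showed that, in the interior of the identified set, the Gaussian likelihood estimator from $T$ observations converges at rate $T^{-1/2}$. This paper determines what remains of that rate when the true parameter is only assumed to be identified. With $C$ channels, at most $p$ factors in total, and finite fourth moments, the error is $O_P(T^{-1/\kappa})$ with $\kappa=2^{O(Cp^2)}$, whatever the channel sizes. For each fixed $C\ge4$ the order $p^2$ is sharp. For large $p$ and any channel sizes above $2p$, we construct factor numbers and an identified parameter at which the error on Gaussian data exceeds $T^{-1/2^{\Omega(p^2)}}$ with probability tending to one. This parameter is regular: its noise variances are positive and its signal and interference have the prescribed ranks. At regular identified parameters with one or two channels, $\kappa=2^{O(p\log p)}$ suffices. For $C\ge4$, the method also gives an open set of identified parameters at which the large-sample likelihood has $2^{\Omega(p^2)}$ spurious local maxima.

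## I. Introduction

Factor analysis explains a covariance matrix by a few latent variables and uncorrelated noise. Its multi-channel version, due to Ramírez et al. [2], applies when the measurements come in known groups, such as the arrays of a passive radar. Common factors describe a signal seen by every group, and distinct factors describe interference seen by one group only. The aim is to split the observed covariance into signal, interference, and noise.

Stanton et al. [1] give conditions on the channel sizes and factor numbers under which this splitting is generically unique. Their Theorems 3 and 4 then establish consistency and asymptotic normality of the likelihood estimator. Both theorems place the true parameter in the *interior* of the identified set, and both concern a *global* maximizer of the likelihood.

This paper shows how far these two hypotheses can be relaxed. Uniqueness of the splitting still guarantees a polynomial rate. However, the exponent can be exponentially small in the *square* of the number of factors, and the examples exist for arbitrarily large channels. With at most $p$ factors in total, the contributions are:

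1. A rate guarantee at every identified parameter, under finite fourth moments, whose exponent does not depend on the channel sizes. It improves at regular parameters when there are at most two channels.
2. A matching example for every fixed $C\ge4$ and large $p$. At one fixed parameter the likelihood estimator is this slow, and no other estimator is faster both there and at nearby parameters.
3. For $C\ge4$ and large $p$, a covariance with finitely many but $2^{\Omega(p^2)}$ decompositions, and an open set of identified parameters with as many spurious likelihood maxima.

### A. Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The space of real symmetric $q\times q$ matrices is $\mathrm{Sym}(q)$, the semidefinite order is $\succeq$, and $\mathbf 1$ is the all-ones vector. We abbreviate positive semidefinite to PSD and full column rank to FCR. We write $u\lesssim v$ for $u=O(v)$. The ring of convergent real power series in $y$ is $\mathbb R\{y\}$. Symbols introduced in an appendix are local to it unless stated otherwise.

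## II. Model

### A. Description

Channel $c=1,\dots,C$ records
$$x_c=A_cf+B_cg_c+u_c\in\mathbb R^{n_c}.$$
The common factors $f\in\mathbb R^{r_0}$ and distinct factors $g_c\in\mathbb R^{r_c}$ are uncorrelated and have unit variance. The noise is uncorrelated with them and has diagonal covariance $\Phi$. Let $A$ stack the $A_c$, let $B=\mathrm{blkdiag}(B_1,\dots,B_C)$, and let $n=\sum_cn_c$. Throughout, $p$ is a positive integer with
$$r_0+r_1+\dots+r_C\le p .$$

### B. Parameterization

The parameter space $\Theta$ consists of all triples
$$\theta=(R_{ss},R_{ii},\Phi)=(AA^{\mathsf T},BB^{\mathsf T},\Phi).$$
The observation covariance is $R(\theta)=R_{ss}+R_{ii}+\Phi$, and its noise-free part is $K=R_{ss}+R_{ii}$. As $\theta$ is a polynomial in the loadings, our lower bounds on estimation error also apply, up to constants, to the loadings under any normalization.

We call $\theta$ *regular* if $A$ and every $B_c$ have FCR and $\Phi\succ0$. Near a regular point, $\Theta$ is a real analytic manifold.

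## III. Identifiability

*1) Definition:* A *decomposition* of $\Sigma$ is a point $\theta\in\Theta$ with $R(\theta)=\Sigma$. A parameter $\theta^\circ$ is *identified* if it is the only decomposition of $R(\theta^\circ)$. Its *order* $\kappa(\theta^\circ)$ is the infimum of the $\kappa>0$ for which
$$\|\theta-\theta^\circ\|^{\kappa}\lesssim\|R(\theta)-R(\theta^\circ)\|\qquad\text{for }\theta\in\Theta\text{ near }\theta^\circ .$$
This is a Łojasiewicz exponent. The standard asymptotic theory corresponds to order one.

*2) Channel Sizes in the Examples:* All our examples have $n_c>2p$ for every $c$, which places them well inside the range treated in [1]. Condition 1 there holds because $r_0+r_c\le n_c$. In Condition 2, a reduction with $n_c'=n_c-j>0$ has $r_0'+r_c'\le(r_0+r_c-j)_+<n_c'/2$. The set $M$ of that condition is therefore empty, and the condition holds.

For such sizes and $C\ge 2$, the identified parameters contain a dense open subset of $\Theta$. Indeed, suppose that any $r_0+r_c$ rows of each $[A_c\ B_c]$ are independent. By [3, Thm. 5.1], noise variances are unique when deleting any row of the loading matrix leaves two disjoint FCR submatrices. Applied to each channel, this determines $\Phi$ and hence $K$. Then $[R_{ss}]_{cc}=K_{cc'}K_{c'c'}^{+}K_{c'c}$ for any $c'\ne c$, where $+$ denotes the pseudoinverse.

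*3) Connections to Previous Results:* Slow convergence at identified parameters with singular information is classical [4], [5]. For finite mixtures, the dependence of the rate on the number of components is determined in [6]. In single-channel factor analysis, singularities are studied in [7] and multiple roots of the likelihood equations in [8].

General upper bounds on Łojasiewicz exponents appear in [9], [10], and an explicit bound for rank-constrained affine sets appears in [11]. The usual lower bounds are chains of scalar equations such as $x_{j+1}=x_j^2$, as in [12]. For $n\times n$ linear matrix inequalities, such a chain gives the worst possible order, $2^{n-1}$ [13].

To reach $2^{\Omega(p^2)}$, a chain must pass through a constant fraction of the entries of a $p\times p$ matrix. MFA offers no way to impose equations on chosen entries. Its constraints are fixed, and only the covariance can be designed.

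### A. Upper Bounds on the Order

**Theorem 1 (Largest Possible Order).** *Let $\theta^\circ$ be identified.*

*(a) For all channel sizes, $\kappa(\theta^\circ)\le 9^{(C+4)p^2}$.*

*(b) If $C\le2$ and $\theta^\circ$ is regular, then $\kappa(\theta^\circ)\le(2p)^{\gamma_0p}$ for an absolute constant $\gamma_0$.*

The proof is in Appendix A.

### B. Examples with Four Channels

A *matrix system* of *size* $q$ and *length* $d$ is an equation $P(Y)=0$ in an unknown $Y\in\mathrm{Sym}(q)$. Here $P$ is a sum of terms $C_0YC_1$ and $C_0YC_1YC_2$, with constant real matrices of compatible sizes, in which $Y$ occurs $d$ times in total.

The *local algebra* of a set of analytic equations at a solution is the ring of germs of analytic functions there, modulo the ideal generated by the equations.

The first step fits a chain of about $w^2$ links into boundedly many products of matrices of size $O(w)$.

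**Proposition 1 (Short Systems of High Order).** *For every integer $w\ge1$ there are an integer $\nu\ge4^{w^2}$ and two matrix systems, of length $O(1)$ and size $O(w)$, with the following properties.*

*(a) The first has $0$ as its only real solution. Its local algebra there is isomorphic to $\mathbb R\{x,\sigma\}/(h)$, where*
$$h(x,\sigma)=\sigma^2+\|f(x)\|^2$$
*and $f$ is a polynomial map. There is an analytic curve with $x(0)=0$, $\dot x(0)\ne0$, and $f(x(t))=O(t^\nu)$.*

*(b) The second has finitely many real solutions, and at least $\nu$ of them.*

The proof is in Appendix B. In the clock and shift basis [14], matrix multiplication is a convolution with phases. If the orders of vanishing of the coefficients form a strictly convex sequence, the central term dominates each convolution sum. A matrix square then acts to leading order as an entrywise square. Isolating products by convex weights is an idea from Strassen's degenerations [15].

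The second step realizes any matrix system with finitely many real solutions in four channels.

**Proposition 2 (Four-Channel Realization).** *Let a matrix system of length $d$ and size $q$ have finitely many real solutions. Put $m=2dq$ and let $C\ge4$. There are factor numbers of total at most $6m$ such that, whenever $n_1,\dots,n_4\ge5m$, some covariance $\Sigma$ has the following properties.*

*(i) Its decompositions are in bijection with the real solutions. They are regular and have $\Phi=I$.*

*(ii) Let $\theta^\circ$ correspond to $Y=0$. The local algebra of $R(\theta)=\Sigma$ at $\theta^\circ$ is isomorphic to that of the system at $0$, and $\Phi-I$ vanishes in it.*

*(iii) Each of the first four channels supports a nonzero null vector of $\Sigma-I$. The rows of $A^\circ$ in any two of these channels have rank $r_0$.*

The proof is in Appendix C. It uses the standard linearization of noncommutative polynomials [16]. The statement is in the spirit of universality theorems such as [17], but the linear dependence on $q$ is essential here.

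**Theorem 2 (Sharpness).** *There are absolute constants $\gamma_1>0$ and $p_0$ such that the following holds. Let $C\ge4$, $p\ge p_0$, and $n_c>2p$ for all $c$. Each statement below holds for some factor numbers of total at most $p$.*

*(a) A regular identified $\theta^\circ$ with $\Phi^\circ=I$ has $\kappa(\theta^\circ)\ge2^{\gamma_1p^2}$.*

*(b) Some covariance has finitely many decompositions, all regular with $\Phi=I$, and at least $2^{\gamma_1p^2}+1$ of them.*

The proof is in Appendix D. The exponent in (b) has optimal order when $n=O(p)$. Indeed, a set defined by quadrics in $n(p+1)$ real variables has at most $3^{n(p+1)}$ connected components [18].

## IV. Asymptotics

### A. Estimation

Let $S_T$ be the sample second-moment matrix of $T$ i.i.d. mean-zero observations. Fix $\epsilon\in(0,1)$ and let $\Theta_\epsilon=\{\theta\in\Theta:\Phi\succeq\epsilon I\}$. As in [1], the estimator $\hat\theta_T$ is a minimizer over $\Theta_\epsilon$ of
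$$\ell(S_T;\theta)=\log\det R(\theta)+\operatorname{tr}R(\theta)^{-1}S_T .$$
Our results hold for any measurable choice of minimizer.

### B. Asymptotic Properties

**Theorem 3 (Guaranteed Rate).** *Suppose the observations have finite fourth moments and covariance $R(\theta^\circ)$, where $\theta^\circ\in\Theta_\epsilon$ is identified. Then $R(\hat\theta_T)-R(\theta^\circ)=O_P(T^{-1/2})$, and*
$$\|\hat\theta_T-\theta^\circ\|=O_P(T^{-1/(2\kappa)})\qquad\text{for every }\kappa>\kappa(\theta^\circ).$$

A high order does not by itself make the estimator slow at $\theta^\circ$, because a closer parameter might fit the data equally well. In our example the likelihood strictly prefers distant parameters.

**Theorem 4 (Slow Convergence).** *The parameter $\theta^\circ$ of Theorem 2(a) can be chosen so that, for Gaussian observations and some $\nu\ge2^{\gamma_1p^2}$, the following hold.*

*(a) Under $\theta^\circ$, we have $\hat\Phi_T-I=O_P(T^{-1/2})$, but*
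$$\Pr\big(\|\hat R_{ss,T}-R^\circ_{ss}\|\ge T^{-1/\nu}\big)\to1 .$$

*(b) There are identified parameters $\theta_T\to\theta^\circ$ such that every estimator of $R_{ss}$ has error at least $T^{-1/\nu}$, with probability at least $1/2-o(1)$, under $\theta^\circ$ or under $\theta_T$.*

The last result shows that consistency does not extend to local maximizers of the likelihood, even in the interior of the identified set.

**Theorem 5 (Spurious Maxima).** *In the model of Theorem 2(b), there are $\delta_0>0$ and a nonempty open set of regular identified parameters with the following property. If the true parameter lies in this set, then with probability tending to one, $\ell(S_T;\cdot)$ has at least $2^{\gamma_1p^2}$ local minimizers at distance at least $\delta_0$ from the truth and from one another.*

Theorems 3–5 are proved in Appendix E.

## V. Discussion

The interior hypothesis of [1] can be removed from the consistency statement for $\theta$, but not from the root-$T$ rate. For fixed $C\ge4$ and channel sizes above $2p$, the worst rate over identified parameters with at most $p$ factors is $T^{-1/2^{\Theta(p^2)}}$. In the example, the fitted covariance and the noise variances still converge at rate $T^{-1/2}$. A good fit therefore does not certify an accurate separation of signal from interference.

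The slow parameter is exceptional, so it does not conflict with the generic conclusions of [1]. The constants have not been optimized. Theorem 5 holds on an open set, but it does not bound the probability that a given algorithm reaches a spurious maximum. Whether three channels behave like two or like four remains open.

## References

[1] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf, and H. Wang, "Multi-channel factor analysis: Identifiability and asymptotics," *IEEE Trans. Signal Process.*, vol. 72, pp. 3562–3577, 2024.

[2] D. Ramírez, I. Santamaria, L. L. Scharf, and S. Van Vaerenbergh, "Multi-channel factor analysis with common and unique factors," *IEEE Trans. Signal Process.*, vol. 68, pp. 113–126, 2020.

[3] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," *Proc. Third Berkeley Symp.*, vol. 5, 1956.

[4] J. D. Sargan, "Identification and lack of identification," *Econometrica*, vol. 51, 1983.

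[5] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, vol. 6, 2000.

[6] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[7] M. Drton et al., "Singular learning theory for factor analysis," arXiv:2511.15419.

[8] E. Gross, S. Petrović, D. Richards, and D. Stasi, "The multiple roots phenomenon in maximum likelihood estimation for factor analysis," arXiv:1702.04477.

[9] K. Kurdyka and S. Spodzieja, "Separation of real algebraic sets and the Łojasiewicz exponent," *Proc. Amer. Math. Soc.*, vol. 142, 2014.

[10] K. Kurdyka, S. Spodzieja, and A. Szlachcińska, "Metric properties of semialgebraic mappings," arXiv:1412.5088.

[11] R. Chen, D. Sun, and L. Zhang, "On error bounds for rank-constrained affine matrix sets," arXiv:2510.01709.

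[12] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[13] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[14] J. Schwinger, "Unitary operator bases," *Proc. Natl. Acad. Sci. USA*, vol. 46, 1960.

[15] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, 1987.

[16] J. W. Helton, S. McCullough, and V. Vinnikov, "Noncommutative convexity arises from linear matrix inequalities," *J. Funct. Anal.*, vol. 240, 2006.

[17] M. Reineke, "Every projective variety is a quiver Grassmannian," *Algebr. Represent. Theory*, vol. 16, 2013.

[18] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

## Appendix A: Proof of Theorem 1

We use the following result of [9], restated as (KS$_2$) in [10]. If $F$ is a polynomial map on $\mathbb R^N$ of degree at most $d$ with a nonempty zero set, then on bounded sets
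$$\operatorname{dist}(x,F^{-1}(0))^{d(6d-3)^{N-1}}\lesssim\|F(x)\|.\tag{1}$$

Let $\theta$ be near $\theta^\circ$ and put $\delta=\|R(\theta)-R(\theta^\circ)\|$. The diagonal matrix $\Phi-\Phi^\circ$ is within $\delta$ of $K^\circ-K$, which has rank at most $2p$. So at most $2p$ of its entries exceed $\delta$ in absolute value. Let $\mathcal I$ index those entries, and let $D$ be the part of $\Phi-\Phi^\circ$ supported on $\mathcal I$. Then
$$\Phi=\Phi^\circ+D+O(\delta),\qquad K=K^\circ-D+O(\delta).\tag{2}$$
There are finitely many sets $\mathcal I$, so we may fix one.

*Part (a).* Let $\mathcal E_c\subset\mathbb R^{n_c}$ be spanned by the columns of $[A_c^\circ\ B_c^\circ]$ and the coordinate vectors of channel $c$ indexed by $\mathcal I$. For a unit vector $v\perp\bigoplus_c\mathcal E_c$, (2) gives $\|[A\ B]^{\mathsf T}v\|^2=v^{\mathsf T}Kv=O(\delta)$.

Project the columns of each $[A_c\ B_c]$ onto $\mathcal E_c$, and replace $\Phi$ by $\Phi^\circ+D$. This moves $\theta$ by $O(\sqrt\delta)$. The new point lies in a family containing $\theta^\circ$, parameterized by the projected loadings and the numbers $\sqrt{\Phi_{jj}}$ for $j\in\mathcal I$. The number of parameters is
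$$N\le(Cp+2p)p+2p\le(C+4)p^2 .$$
On this family $R-R(\theta^\circ)$ is quadratic, and every zero represents $\theta^\circ$. By (1), $\kappa(\theta^\circ)\le4\cdot9^{N-1}$.

*Part (b).* We first show that $R_{ss}=\varrho(K)$ near $\theta^\circ$, for a rational map $\varrho$ of degree $O(p^2)$ that is defined at $K^\circ$. This is trivial if there are no common factors or no distinct factors, so assume both kinds are present.

If $r_c\ge1$, no nonzero vector in the range of $A^\circ$ is supported on channel $c$. Otherwise we could rotate $A^\circ$ to have a column supported there, and then rotate that column with a column of $B_c^\circ$. This would change $R_{ss}$ without changing $K$. It follows that $C=2$, that $r_1\ge1$ forces $A_2^\circ$ to have FCR, and that $r_2\ge1$ forces $A_1^\circ$ to have FCR.

We claim that some $[A_c^\circ\ B_c^\circ]$ has FCR. This is now clear if $r_1=0$ or $r_2=0$. Otherwise, suppose there are nonzero $s_1,s_2$ with $A_c^\circ s_c\in\operatorname{Im}B_c^\circ$. For small symmetric $X$ with range in $\operatorname{span}(s_1,s_2)$, take the common loadings
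$$A_1^\circ(I+X)^{1/2},\qquad A_2^\circ(I+X)^{-1/2},$$
and adjust the two interference blocks to keep $K$ fixed.

If $s_1$ and $s_2$ are parallel, both blocks remain PSD with unchanged ranks. If not, $X$ has three degrees of freedom, and block $c$ has range in a fixed space of dimension at most $r_c+1$. Its rank constraint is then vacuous or a single Schur complement equation. The differential of that equation is a nonzero multiple of $X\mapsto t_c^{\mathsf T}Xt_c$, where $0\ne t_c\in\operatorname{span}(s_1,s_2)$ and $t_c\perp s_c$. These differentials are independent, so the implicit function theorem gives a curve of decompositions. Both cases contradict identification, which proves the claim.

Say $[A_1^\circ\ B_1^\circ]$ has FCR, with a row basis indexed by $J$. Near $\theta^\circ$,
$$[R_{ss}]_{12}=K_{12},\qquad[R_{ss}]_{22}=K_{2J}K_{JJ}^{-1}K_{J2}.$$
If $r_1=0$, then $[R_{ss}]_{11}=K_{11}$. Otherwise $[R_{ss}]_{11}=K_{1J'}([R_{ss}]_{J'J'})^{-1}K_{J'1}$, where $J'$ indexes a row basis of $A_2^\circ$. These formulas define $\varrho$.

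Now put
$$\theta(D)=\big(\varrho(K^\circ-D),\ K^\circ-D-\varrho(K^\circ-D),\ \Phi^\circ+D\big).$$
Let $F(D)$ list the minors that express the rank constraints, with denominators cleared. It has degree $O(p^3)$ in at most $2p$ variables. By regularity, a small zero of $F$ gives a decomposition of $R(\theta^\circ)$, so $D=0$ is an isolated zero. By (2), $\theta=\theta(D)+O(\delta)$, and hence $F(D)=O(\delta)$. Inequality (1) completes the proof. ∎

## Appendix B: Proof of Proposition 1

*Step 1: The equations.* Put $k=6w$ and $\omega=e^{2\pi\mathrm i/k}$. On $\mathbb C^k$, with indices modulo $k$, define $Ue_j=\omega^je_j$ and $Ve_j=e_{j-1}$. The matrices $W_{a,b}=U^aV^b$ form a basis of $\mathbb C^{k\times k}$, and
$$W_{a,b}W_{a',b'}=\omega^{ba'}W_{a+a',b+b'} .$$
Let $\Pi$ keep the coefficients with $a$ and $b$ both even. It is the average of the conjugations by $I$, $U^{k/2}$, $V^{k/2}$, and $U^{k/2}V^{k/2}$.

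Split the indices into six consecutive arcs of length $w$, with coordinate projections $E_i$, $i\in\mathbb Z/6$. Put
$$\mathcal M_1(X)=\sum_i(E_i+E_{i-1})XE_i .$$
The matrix $W_{a,b}$ is supported on the entries $(j-b,j)$. So $\mathcal M_1(X)=X$ holds *if* $X$ uses only $0\le b\le w$, and *only if* it uses only $-w<b<2w$. The same construction in the eigenbasis of $V$, where $U$ is a shift, gives a map $\mathcal M_2$ with these properties for $a$.

The unknowns are three complex matrices
$$X_s=\sum_{-w\le a,b<5w}\xi_{a,3b+s}W_{a,b},\qquad s=1,2,3 .$$
Set $\xi=0$ at all other integer indices, and put $X_4=X_1V^{-1}$. Define
$$L_1=\sum_{a=0}^{w-1}\xi_{a,2}W_{2a,0},\qquad L_2=\sum_{a=0}^{w-1}\xi_{a,3}W_{2a,0},\qquad L_3=\sum_{a=0}^{w-2}\xi_{a+1,1}W_{2a,2w-2}.$$
The equations are, for $s=1,2,3$,
$$\mathcal M_1(X_s)=X_s,\qquad\mathcal M_2(X_s)=X_s,\tag{3}$$
$$\Pi(X_s^2-X_{s+1}^2V)-L_s=0.\tag{4}$$
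Let $x$ list the real and imaginary parts of the unknowns, and let $f(x)$ list those of the residuals of (3) and (4).

Under (3), all indices produced in (4) lie in $[-2w+1,4w-1]$, so no two are identified modulo $k$. For $j=3b+s$, the coefficient of $W_{2a,2b}$ in (4) is therefore
$$f_{a,j}=\sum_{\alpha,\beta\in\mathbb Z}\omega^{(a-\alpha)(b+\beta)}\big(\xi_{a+\alpha,j+3\beta}\,\xi_{a-\alpha,j-3\beta}-\xi_{a+\alpha,j+1+3\beta}\,\xi_{a-\alpha,j-2-3\beta}\big)-\lambda_{a,j}.\tag{5}$$
To describe $\lambda_{a,j}$, order pairs lexicographically and let
$$\mathcal B=\{(a,j):0\le a<w,\ 1\le j\le3w\}.$$
If $(a,j)\in\mathcal B$ has $j\in\{1,2,3w\}$ and is not the last pair, then $\lambda_{a,j}$ is the value of $\xi$ at the next pair of $\mathcal B$. Otherwise $\lambda_{a,j}=0$.

*Step 2: Zero is the only solution.* Suppose (3) holds and $(a,j)$ is the last pair with $\xi_{a,j}\ne0$. Every term of (5) other than $\omega^{ab}\xi_{a,j}^2$ contains a later coefficient. So $f_{a,j}\ne0$. The same argument applies with the $L_s$ deleted.

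*Step 3: An approximate solution.* Let $u_1=1$, $u_2=2$, $u_3=4$, and $u_{j+1}=2u_j-u_{j-2}$ for $j\ge3$. Then $u_j=F_{j+2}-1$, where $F_j$ are the Fibonacci numbers, and the sequence is strictly convex. Put
$$g=2u_{3w}\ge4^w,\qquad v_{a,j}=g^au_j,\qquad\nu=g^w\ge4^{w^2}.$$
Substitute $\xi_{a,j}=t^{v_{a,j}}\zeta_{a,j}$ on $\mathcal B$, and $\xi=0$ elsewhere. Then (3) holds. If both factors of a product in (5) are indexed in $\mathcal B$, then $(a,j)\in\mathcal B$. So $f_{a,j}=0$ outside $\mathcal B$.

For $(a,j)\in\mathcal B$, we compare the power of $t$ in each term of (5) with $2v_{a,j}$.

- A term with $\alpha\ne0$ has power greater than $g^{a+1}\ge2v_{a,j}$.
- A product of the first kind with $\alpha=0$ and $\beta\ne0$ has greater power, by strict convexity.
- Products of the second kind with $\alpha=0$ are absent if $j\in\{1,2,3w\}$. Otherwise those with $\beta\in\{0,-1\}$ have power exactly $2v_{a,j}$, and the rest have greater power.
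- The term $\lambda_{a,j}$, when present, has power exactly $2v_{a,j}$.

Thus $t^{-2v_{a,j}}f_{a,j}$ is a polynomial in $(t,\zeta)$. Except at the last pair, its value at $t=0$ is
$$\begin{cases}\omega^{ab}\zeta_{a,j}^2-\zeta_{\text{next}},&j\in\{1,2,3w\},\\[2pt]\omega^{ab}\big(\zeta_{a,j}^2-(1+\omega^{-a})\zeta_{a,j-2}\,\zeta_{a,j+1}\big),&\text{otherwise.}\end{cases}$$
Here $1+\omega^{-a}\ne0$ because $0\le a<k/6$.

Fix $\zeta_{0,1}=1$. Setting these expressions to zero determines the remaining $\zeta$ in order, and all are nonzero. The Jacobian is triangular and invertible. The holomorphic implicit function theorem therefore gives a curve, with $\xi_{0,1}=t$, on which every $f_{a,j}$ vanishes except the last. At the last pair the value at $t=0$ is $\omega^{ab}\zeta_{a,j}^2\ne0$, so
$$f_{w-1,3w}=t^\nu\chi(t),\qquad\chi(0)\ne0.\tag{6}$$
Restricting to real $t$ gives the curve $x(t)$.

*Step 4: Conversion to matrix systems.* Boundedly many real or complex unknowns of size at most $k\times k$ fit, by real and imaginary parts, into blocks of one symmetric $Y$ of size $O(k)$. Linear equations set the unused blocks to zero. Several equations become one by stacking them block-diagonally.

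We need one further operation. Given a square matrix expression $M$ of degree at most two and a constant matrix $\Gamma$, put $\Lambda=\operatorname{diag}(1,\dots,k)$. Introduce unknowns $D,D',Z$ satisfying
$$\Lambda D=D\Lambda,\qquad\Lambda D'=D'\Lambda,\qquad M=D+\Lambda Z-Z\Lambda,\qquad Z\mathbf 1=0,\qquad D'\mathbf 1=\Gamma D\mathbf 1 .$$
These equations are linearly equivalent to explicit formulas for the new unknowns. In particular, $D$ is the diagonal part of $M$, and $D'$ is diagonal with entries $\Gamma D\mathbf 1$. Adjoining them changes neither the number of solutions nor the local algebra.

Each $L_s$ is a constant matrix times such a $D'$, because $\xi_{a,1},\xi_{a,2},\xi_{a,3}$ are linear in the diagonals of $X_1,X_2,X_3$. The trace of $M$ is $\mathbf 1^{\mathsf T}D\mathbf 1$.

For (a), introduce the residuals of (3) and (4) as new unknowns, together with a scalar $\sigma$. Impose $\sigma^2+\|f(x)\|^2=0$, writing the squared norm as a trace. Step 2 shows that zero is the only real solution.

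For (b), impose (3) and (4), but set the last coefficient equal to a small nonzero constant. By (6) there are at least $\nu$ complex solutions. On the subspace (3), the quadratic part of (4) has no nonzero root, by Step 2. So the solution set is bounded, and a bounded complex affine variety is finite. Its points are the real solutions of the converted system. Translating one of them to $Y=0$ removes the constant term and at most doubles the length. ∎

## Appendix C: Proof of Proposition 2

For symmetric $G$ and $\Delta$, write $\mathcal F_G(\Delta)=\Delta(I+G\Delta)^{-1}$. This matrix is symmetric, and $\mathcal F_G\circ\mathcal F_{G'}=\mathcal F_{G+G'}$ where defined. For $H\succ0$ of size $N$, and $U$ of FCR with $l$ columns, put
$$\Omega(H,U)=H^{-1}-H^{-1}U(U^{\mathsf T}H^{-1}U)^{-1}U^{\mathsf T}H^{-1}.$$
Then $0\preceq\Omega(H,U)\preceq H^{-1}$, and its kernel is $\operatorname{Im}U$.

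**Lemma 1.** *If $H^{-1}+\Delta\succ0$, then $\Omega(H,U)+\Delta$ has rank at most $N-l$ if and only if $U^{\mathsf T}\mathcal F_H(\Delta)U=0$. In that case it is PSD of rank exactly $N-l$.*

*Proof.* Take both Schur complements in
$$\begin{bmatrix}H^{-1}+\Delta&H^{-1}U\\U^{\mathsf T}H^{-1}&U^{\mathsf T}H^{-1}U\end{bmatrix}.$$
They show that $(\Omega+\Delta)\oplus I_l$ is congruent to $I_N\oplus U^{\mathsf T}\mathcal F_H(\Delta)U$. ∎

*Step 1: Linearization.* Let $P$ be the system and $\mathcal Z$ its real solution set. For $\rho>0$, the system $P_\rho(Y)=\rho^2P(Y/\rho)$ has solution set $\rho\mathcal Z$, an isomorphic local algebra, and the same quadratic terms. With $\mathbf Y=I_d\otimes Y$, we can write
$$P_\rho(Y)=E^{\mathsf T}\mathbf Y(I+N\mathbf Y)^{-1}E',$$
where the matrix $N$ does not depend on $\rho$. A linear term uses one copy of $Y$ and a zero block of $N$. A term $C_0YC_1YC_2$ uses two copies, the block $\begin{bmatrix}0&-C_1\\0&0\end{bmatrix}$ of $N$, and outer factors $[C_0\ \ 0]$ and $[0\ \ C_2^{\mathsf T}]^{\mathsf T}$.

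The matrix $\mathbf Y(I+N\mathbf Y)^{-1}$ is the upper right block of
$$\mathcal F_{G'}\!\left(\begin{bmatrix}0&\mathbf Y\\\mathbf Y&0\end{bmatrix}\right),\qquad G'=\begin{bmatrix}0&N^{\mathsf T}\\N&0\end{bmatrix},$$
whose diagonal blocks vanish. Define
$$\alpha_j=(-1)^j\binom{2d-1}{j-1},\qquad Z(Y)=\operatorname{diag}(\alpha_1,\dots,\alpha_{2d})\otimes Y,\qquad\Lambda=\operatorname{diag}(1,\dots,2d)\otimes I_q .$$
Half of the numbers $j\alpha_j$ are positive and half are negative. So a constant congruence carries $\Lambda Z(Y)$ to the argument of $\mathcal F_{G'}$ above. Hence there are a symmetric $G$, independent of $\rho$, and a matrix $U_1$ such that $P_\rho(Y)=0$ is linearly equivalent to
$$U_1^{\mathsf T}\mathcal F_G(\Lambda Z(Y))U_1=0.\tag{7}$$
After deleting dependent columns, $U_1$ has FCR.

Let $U_2=[j^i]_{1\le j\le2d,\,0\le i<d}\otimes I_q$. For $Z=\mathrm{blkdiag}(Z_1,\dots,Z_{2d})$, the equation $U_2^{\mathsf T}ZU_2=0$ says that $\sum_jj^iZ_j=0$ for $0\le i\le2d-2$. This Vandermonde system gives
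$$U_2^{\mathsf T}ZU_2=0\iff Z=Z(Y)\text{ for some }Y.\tag{8}$$

*Step 2: A noise-free model.* Take four channels of size $m$. Let $V$ stack
$$V_1=[I\ \ I],\qquad V_2=[I\ \ {-\Lambda}],\qquad V_3=[I\ \ 0],\qquad V_4=[0\ \ I].$$
Any two of these blocks form an invertible matrix. Thus $R^\circ=\Omega(I,V)$ has rank $2m$, and its principal submatrix on any two channels is positive definite.

For large $\mu$ and small $\delta>0$, define
$$H_1=G+\mu\Lambda^{-1}-I,\qquad H_2=(\mu-1)I,$$
$$\Psi_1^\circ=\Omega(H_1,U_1),\qquad\Psi_2^\circ=\Omega(H_2,U_2),\qquad\Psi_3^\circ=\Psi_4^\circ=\delta I .$$
Set $r_0=2m$ and $r_c=\operatorname{rank}\Psi_c^\circ\le m$. Let $\Sigma'=R^\circ+\Psi^\circ$, where $\Psi^\circ=\mathrm{blkdiag}(\Psi_c^\circ)$.

A noise-free decomposition of $\Sigma'$ has signal $R^\circ-\Delta$ and interference $\Psi=\Psi^\circ+\Delta$, with $\Delta=\mathrm{blkdiag}(\Delta_c)$. We first show that $\Delta$ must be small.

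Positivity of the signal gives $V^{\mathsf T}\Psi V\preceq V^{\mathsf T}\Psi^\circ V$. Since $V_cV_c^{\mathsf T}\succeq I$,
$$\operatorname{tr}\Psi\le\operatorname{tr}V^{\mathsf T}\Psi^\circ V\le\tfrac12$$
for large $\mu$ and small $\delta$, uniformly in $\rho$. Fix such a $\mu$, with $H_1,H_2\succ0$.

Then $I-\Delta\succ0$. Put $X_c=\mathcal F_{-I}(\Delta_c)$. By Lemma 1, the rank constraint on the signal is $\sum_cV_c^{\mathsf T}X_cV_c=0$. Its off-diagonal block reads $X_1=X_2\Lambda$, so symmetry forces $X_2$ to commute with $\Lambda$. The constraint is therefore equivalent to $X_2$ being block diagonal, with $2d$ blocks of size $q$, and
$$X_1=\Lambda X_2,\qquad X_3=-(I+\Lambda)X_2,\qquad X_4=-(\Lambda+\Lambda^2)X_2.\tag{9}$$

Since $x/(1-x)\ge x$ for $x<1$, we have $X_c\succeq\Delta_c$. From $\Delta_3\succeq-\delta I$ and (9), it follows that $\Delta_2\preceq X_2\preceq\delta I$. Also $U_2^{\mathsf T}\Delta_2U_2=U_2^{\mathsf T}\Psi_2U_2\succeq0$. The first diagonal block of this inequality says that the $2d$ blocks of $\Delta_2$ have a PSD sum. Hence $\Delta_2\succeq-2d\delta I$.

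By (9), $\Delta=O(\delta)$, uniformly in $\rho$. Fix $\delta$ so small that $H_c^{-1}+\Delta_c\succ0$ for $c=1,2$ and all the maps below are defined.

Lemma 1 now applies to channels 1 and 2. The matrix $Z=\mathcal F_{H_2}(\Delta_2)=\mathcal F_{\mu I}(X_2)$ is block diagonal. By (8), the rank constraint in channel 2 says that $Z=Z(Y)$. Moreover,
$$\mathcal F_{H_1}(\Delta_1)=\mathcal F_G\big(\mathcal F_{\mu\Lambda^{-1}}(\Lambda X_2)\big)=\mathcal F_G(\Lambda Z).$$
So the rank constraint in channel 1 is (7). Channels 3 and 4 impose no rank constraint.

Every decomposition thus gives a point $Y\in\rho\mathcal Z$, which determines it. Conversely, each $Y\in\rho\mathcal Z$ gives $\Delta=O(\rho)$ by these formulas. Fix $\rho$ small enough. Then every such $\Delta$ is a decomposition with exact ranks, whose signal is positive definite on any two channels.

*Step 3: Adding sensors and noise.* For $c\le4$, choose $Q_c\in\mathbb R^{n_c\times m}$ with any $m$ rows independent. Let $Q=\mathrm{blkdiag}(Q_1,\dots,Q_4)$, with zero rows appended for the channels $c>4$. For those channels set $r_c=0$. Define
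$$\Sigma=Q\Sigma'Q^{\mathsf T}+I .$$
Each noise-free decomposition of $\Sigma'$ gives a decomposition of $\Sigma$ with $\Phi=I$. We show that there are no others.

Let $(A,B,\Phi)$ decompose $\Sigma$. For $c\le4$, the diagonal matrix $\Phi_c-I$ is a difference of matrices of ranks at most $m$ and $3m$. So it has at least $m$ zero diagonal entries. Restricting to $m$ such rows in each of the four channels, and inverting the corresponding rows of $Q$, gives a noise-free decomposition of $\Sigma'$. By Step 2, the matrix $A_{-c}$ of rows of $A$ outside channel $c$ has FCR for every $c$.

The cross-channel blocks $A_cA_{-c}^{\mathsf T}$ of $\Sigma$ now force $A=QA'$, where $A'A'^{\mathsf T}$ agrees with $\Sigma'$ off the diagonal blocks. In particular $\Phi_c=I$ for $c>4$. For $c\le4$, put $\Psi_c=\Sigma'_{cc}-A_c'A_c'^{\mathsf T}$. This is the interference block just found, so it has rank $r_c$, and
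$$B_cB_c^{\mathsf T}+\Phi_c-I=Q_c\Psi_cQ_c^{\mathsf T}.\tag{10}$$

Let $J$ be any set of $m$ rows of this channel, and let $\bar J$ be the remaining rows. Then $B_{\bar J}B_J^{\mathsf T}=Q_{\bar J}\Psi_cQ_J^{\mathsf T}$. So $B_J$ has FCR, and $B_{\bar J}=Q_{\bar J}B'$ for some $B'$. Two disjoint choices of $J$ give the same $B'$, because at least $m$ rows lie outside both. Thus $B_c=Q_cB'$ and $B'B'^{\mathsf T}=\Psi_c$. Now (10) gives $\Phi_c=I$.

This proves (i). Property (iii) follows from Step 2 and from $\ker Q_c^{\mathsf T}\ne0$.

*Step 4: Local algebras.* A local algebra is determined by its homomorphisms into quotients $\mathbb K$ of convergent power series rings. These are the solutions over $\mathbb K$ whose constant terms form the base point. Here "rank at most $r$" means that all $(r+1)$-minors vanish. It suffices to check that the correspondence above holds for such solutions.

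Lemma 1 still gives equivalent equations, since congruence preserves ideals of minors. The smallness and row-counting arguments are no longer needed, because all required inverses and left inverses exist at the base point, and hence over $\mathbb K$. The loadings exist over $\mathbb K$ by Cholesky factorization on an invertible pivot block. Every remaining operation is a matrix identity, multiplication by one of these inverses, or the solution of a constant linear system. So the same formulas give the bijection over every $\mathbb K$, with $\Phi=I$. This proves (ii). ∎

## Appendix D: Proof of Theorem 2

Apply Proposition 2 to the two systems of Proposition 1. Since $m=O(w)$, we can take $w$ proportional to $p$ with $6m\le p$. Then $n_c>2p$ implies $n_c\ge5m$. For suitable $\gamma_1$ and $p_0$, we have $\nu\ge4^{w^2}\ge2^{\gamma_1p^2}+1$. The second system proves (b).

For the first system, $\theta^\circ$ is regular and identified. Let $\mathfrak a$ be the ideal generated by the entries of $R-\Sigma$ at $\theta^\circ$. Lift the generators $y=(x,\sigma)$ of the local algebra to analytic functions on $\Theta$. Choose functions $z_i\in\mathfrak a$ whose differentials form a basis of the differentials of $\mathfrak a$ at $\theta^\circ$.

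Since $h$ has no linear part, $(y,z)$ are local coordinates on $\Theta$. The quotient map sends $z$ to zero and $y$ to $y$, so $\mathfrak a=(z,h(y))$. Thus, for an analytic family $J$ of linear maps,
$$R(\theta)-\Sigma=J(\theta)\,(z,h(y)),\qquad\|(z,h(y))\|+\|\Phi-I\|\lesssim\|R(\theta)-\Sigma\|.\tag{11}$$

Let $\theta(t)$ have coordinates $x=x(t)$, $\sigma=0$, and $z=0$. Then
$$\dot\theta(0)\ne0,\qquad R(\theta(t))-\Sigma=O(t^{2\nu}).\tag{12}$$
Hence $\kappa(\theta^\circ)\ge2\nu$. ∎

## Appendix E: Proofs of Theorems 3–5

*Proof of Theorem 3.* When $S_T\succ0$,
$$\ell(S_T;\theta)-\log\det S_T-n=\sum_j(\lambda_j-1-\log\lambda_j),$$
where the $\lambda_j$ are the eigenvalues of $R(\theta)^{-1}S_T$. By the central limit theorem, this sum is $O_P(1/T)$ at $\theta^\circ$, and therefore also at $\hat\theta_T$. So $R(\hat\theta_T)-R(\theta^\circ)=O_P(T^{-1/2})$.

Each component of $\theta$ lies between $0$ and $R(\theta)$, so $R$ is proper on the closed set $\Theta$. Identification gives $\hat\theta_T\to\theta^\circ$ in probability. The definition of the order then gives the rate. ∎

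For Theorem 4, keep the notation of Appendix D. Put $J_0=J(\theta^\circ)$ and $\dot J=\frac{d}{dt}J(\theta(t))\big|_{t=0}$. Let $\mathcal H$ be the half-space of vectors $(z,\eta)$ with $\eta\ge0$. Every small vector in $\mathcal H$ is a value of $(z,h)$, attained at $x=0$ and $\sigma=\sqrt\eta$. By (11), $J_0$ is therefore injective. By (11) and (12), the derivative $\dot R_{ss}=-\dot R_{ii}$ at $t=0$ is nonzero and block diagonal.

The next lemma says that moving along the curve changes, to first order, the directions in which the model can fit sampling noise.

**Lemma 2.** *There is a $z$ with $\dot J(z,0)\notin\operatorname{Im}J_0$.*

*Proof.* Suppose not. Along $\theta(t)$, both $h$ and its gradient are $O(t^\nu)$. Differentiating (11) shows that every linear functional $\varphi$ vanishing on $\operatorname{Im}J_0$ satisfies
$$\varphi\circ dR(\theta(t))=O(t^2).\tag{13}$$

Fix $c\le4$. Take $e\ne0$ supported on channel $c$ with $\Sigma e=e$. Take $v\in\ker R_{ss}^\circ$ vanishing on channel $c$, and put $\varphi(M)=v^{\mathsf T}Me$.

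Outside channel $c$, the vector $(R-\Sigma)e$ equals $A_{-c}A^{\mathsf T}e$. As $A_{-c}^\circ$ has FCR, $\|A^{\mathsf T}e\|\lesssim\|R-\Sigma\|$ near $\theta^\circ$. Also $A^{\mathsf T}v\to0$ as $\theta\to\theta^\circ$. Hence
$$\varphi(R-\Sigma)=(v^{\mathsf T}A)(A^{\mathsf T}e)=o(\|R-\Sigma\|).$$
So $\varphi$ vanishes on $J_0\mathcal H$, and thus on $\operatorname{Im}J_0$.

Perturb the loading $A(t)$ in the direction $ea^{\mathsf T}$, where $a$ is a unit vector. The resulting value of $\varphi\circ dR$ is $\|e\|^2v^{\mathsf T}A(t)a$. By (13), $A(t)^{\mathsf T}v=O(t^2)$, so $\dot R_{ss}v=0$.

By Proposition 2(iii), the part of $v$ in any channel $c'\ne c$ can be chosen freely. So block $c'$ of $\dot R_{ss}$ vanishes. Varying $c$ gives $\dot R_{ss}=0$, a contradiction. ∎

*Proof of Theorem 4.* Put $\tau=T^{-1/2}$ and $t=T^{-1/(2\nu)}$. Then $t^{2\nu}=\tau^2$, and $\sqrt\tau=o(t)$ because $\nu\ge4$.

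*Part (a).* The claim about $\hat\Phi_T$ follows from Theorem 3 and (11).

Give $\mathrm{Sym}(n)$ the inner product $\langle M,N\rangle=\operatorname{tr}\Sigma^{-1}M\Sigma^{-1}N$. The matrices $(S_T-\Sigma)/\tau$ converge in law to a nondegenerate Gaussian $Z$ that is isotropic for this inner product. By Skorokhod's theorem, we may assume that the convergence is almost sure. We argue along a sample path.

As in the proof of Theorem 3, $\hat\theta_T\to\theta^\circ$ and $R(\hat\theta_T)-\Sigma=O(\tau)$. Let $(\hat z,\hat h)$ be the value of $(z,h)$ at $\hat\theta_T$. By (11), $\zeta_T=(\hat z,\hat h)/\tau$ is bounded in $\mathcal H$.

If $R(\theta)=\Sigma+\tau M$, then uniformly for bounded $M$,
$$\ell(S_T;\theta)-\ell(S_T;\theta^\circ)=\tau^2\big(\tfrac12\langle M,M\rangle-\langle M,Z\rangle\big)+o(\tau^2).$$
Every small vector of $\mathcal H$ is attainable. So $\zeta_T$ converges to the unique $\zeta^*\in\mathcal H$ for which $J_0\zeta^*$ is closest to $Z$.

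Suppose that $\|\hat\theta_T-\theta^\circ\|=o(t)$ along a subsequence. Consider the two competitors $\theta_\pm\in\Theta_\epsilon$ with coordinates
$$x=x(\pm t),\qquad\sigma=\sqrt{\hat h},\qquad z=\hat z .$$
They have $h=\hat h+O(\tau^2)$ and $J(\theta_\pm)=J_0\pm t\dot J+o(t)$, whereas $J(\hat\theta_T)=J_0+o(t)$. By (11),
$$R(\theta_\pm)-R(\hat\theta_T)=\pm t\tau\,\dot J\zeta^*+o(t\tau).$$
The gradient of $\ell$ with respect to $R$ at $R(\hat\theta_T)$ is $\tau(J_0\zeta^*-Z)+o(\tau)$. Therefore
$$\ell(S_T;\theta_\pm)-\ell(S_T;\hat\theta_T)=\pm t\tau^2\langle J_0\zeta^*-Z,\dot J\zeta^*\rangle+o(t\tau^2).$$
Both differences are nonnegative, so
$$\langle J_0\zeta^*-Z,\dot J\zeta^*\rangle=0.\tag{14}$$

We show that (14) has probability zero. Split $Z$ into its independent components $Z_\parallel\in\operatorname{Im}J_0$ and $Z_\perp$. The vector $\zeta^*$ depends only on $Z_\parallel$. Its law is the sum of a measure with a density on $\mathcal H$ and a measure with a density on the boundary hyperplane. By Lemma 2, the subspace $\{\zeta:\dot J\zeta\in\operatorname{Im}J_0\}$ does not contain that hyperplane. So $\dot J\zeta^*\notin\operatorname{Im}J_0$ almost surely. Given $Z_\parallel$, equation (14) then confines $Z_\perp$ to an affine hyperplane, which has probability zero.

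Thus $\liminf_T\|\hat\theta_T-\theta^\circ\|/t>0$ almost surely. By (11),
$$\|\hat\theta_T-\theta^\circ\|\lesssim\|\hat R_{ss,T}-R_{ss}^\circ\|+\tau .$$
So the signal error eventually exceeds $t^2=T^{-1/\nu}$.

*Part (b).* By (12), the Kullback–Leibler divergence between the laws of $T$ observations under $\theta(t)$ and $\theta^\circ$ is $O(Tt^{4\nu})=O(1/T)$. Their total variation distance therefore tends to zero. Their signal covariances differ by an amount of order $t$, which eventually exceeds $2T^{-1/\nu}$.

Identified parameters are dense, so we may replace $\theta(t)$ by an identified $\theta_T$ with the same two properties. The events that an estimator is within $T^{-1/\nu}$ of each of the two signal covariances are disjoint. Their probabilities under the respective laws sum to at most $1+o(1)$, which proves the claim. ∎

*Proof of Theorem 5.* Let $\theta_1,\dots,\theta_N$ be the decompositions of the covariance $\Sigma$ in Theorem 2(b). They are exactly the minimizers of $\ell(\Sigma;\cdot)$. Choose small closed balls around them in $\Theta_\epsilon$, at mutual distance at least some $\delta_0>0$.

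On the boundary sphere of each ball, $\ell(\Sigma;\cdot)$ is strictly larger than at the center. By compactness, this remains true for $\ell(S;\cdot)$ whenever $S$ lies in an open neighborhood $\mathcal N$ of $\Sigma$. For such $S$, each ball contains a local minimizer in its interior.

The identified parameters contain a dense open set, by Section III. So the first ball contains a nonempty open set of regular identified $\theta$ with $R(\theta)\in\mathcal N$. If such a $\theta$ is the truth, the law of large numbers gives $S_T\in\mathcal N$ with probability tending to one. The other $N-1\ge2^{\gamma_1p^2}$ balls then contain the required local minimizers. ∎
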